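# The shortest time scale for dynamic resource allocation under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy primal-dual (GPD) algorithm of Stolyar (Queueing Systems 54 (2006) 203–220) steers exponentially weighted average rates to the solution of a convex program, in the limit of a long averaging window. We ask how short the window can be if the realized rates are to be $\varepsilon$-optimal in expectation.

We answer this, up to one logarithmic factor, for every instance of the model without processing queues. We assume bounded commodity amounts, a Lipschitz concave utility that includes the convex constraints as an exact penalty, and modes that are i.i.d. or form a finite irreducible Markov chain. The answer is an explicit quantity $T(\varepsilon)$, of order between $\varepsilon^{-1}$ and $\varepsilon^{-2}$. Among windows of length at least $1/\varepsilon$, none shorter than $cT(\varepsilon)$ suffices, even if the whole future is known. Every window longer than $CT(\varepsilon)\log(1/\varepsilon)$ suffices for a causal algorithm that is not given $\varepsilon$ and knows only a mixing bound for the modes. After normalization, the constants depend only on that bound and on the number of commodities. Every exponent between 1 and 2 occurs, and the GPD algorithm can miss the optimal one.

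**Keywords** Dynamic scheduling · Resource allocation · Non-linear constraints · Short-term rates · Instance optimality

**AMS Subject Classifications:** 90B15 · 90C25 · 60K25 · 68M12

## 1 Introduction

Stolyar [14, 15] considers a system whose randomly changing *mode* determines the available controls. The control chosen in slot $t$ generates a vector $b(t)$ of *commodities*. The GPD algorithm of [15] asymptotically solves

$$\max_{x\in V}H(x)\quad\text{subject to}\quad G_j(x)\le 0,\ j\in\mathcal J, \tag{1}$$

where $H$ is concave, the $G_j$ are convex, and the rate region $V$ is unknown. The rates it controls are the averages

$$X(t+1)=(1-\beta)X(t)+\beta b(t), \tag{2}$$

and optimality holds in the limit $\beta\downarrow0$.

Section 6.5 of [15] explains that $X(t)$ serves as the "instantaneous" rate in applications, with a *window* $1/\beta$ of, say, one second. In that role $\beta$ cannot be sent to zero. Fluctuations of $X(t)$ then reduce utility and violate constraints. Suppressing them requires acting in unfavorable modes, which also has a cost. Two questions follow. On what time scale can a given problem (1) be solved to accuracy $\varepsilon$? And how much of that time scale is due to not knowing $V$, or the future?

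The answer to the first question compares two quantities. Take two price vectors that are both nearly optimal for the dual problem. The difference between the best revenues they yield in a slot is a noise that no near-optimal control can cancel cheaply. The width of the set of nearly optimal rate demands, in the direction of the price difference, measures how much of this noise can be tolerated. The largest suitably normalized ratio of the two gives the critical window $T(\varepsilon)$, defined in (7). The answer to the second question is: at most a logarithmic factor.

Under the assumptions of Section 4.1, our contributions are the following.

- No control attains accuracy $\varepsilon$ with a window in the range $1/\varepsilon\le 1/\beta<cT(\varepsilon)$, even if it knows all future modes (Theorem 1).
- One causal algorithm attains accuracy $\varepsilon$ whenever $1/\beta\ge CT(\varepsilon)\log(1/\varepsilon)$, after a transient of $O(\log(1/\beta))$ windows (Theorem 2). It requires no smoothness, strict concavity, uniqueness of multipliers, or growth condition on the dual function.
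- For the finite model of [15], with smooth non-linear constraints that satisfy a transversality condition, $T(\varepsilon)$ has order $1/\varepsilon$. In a simple energy minimization problem it has order $\varepsilon^{-3/2}$, while the GPD algorithm needs a window of order at least $\varepsilon^{-2}$.

Most quantitative work on this model concerns convergence times. General bounds of order $\varepsilon^{-2}$ are known for drift-plus-penalty and primal-dual algorithms; see Wei and Neely [17]. Neely obtained $O(\varepsilon^{-1}\log(1/\varepsilon))$ for a single link [7] and for smooth unconstrained utilities [8]. He also proved a matching lower bound for algorithms that do not know the statistics, on a particular family of systems [9]. These results apply the utility to the *expected* average, so they do not measure fluctuations.

The closest result is that of Supittayapornpong and Neely [16]. For i.i.d. modes and a unique multiplier, they show that averages started after a transient need $O(\varepsilon^{-1})$ slots if the dual function grows linearly, and $O(\varepsilon^{-3/2})$ slots if it grows quadratically. We remove these structural assumptions and, for the averages (2), give a lower bound for each instance. Shahsavari, Shirani and Erkip [12] study finite windows under temporal fairness constraints. Spencer, Sudan and Xu [13] found a logarithmic gain from knowing the future in one admission control problem.

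Several ideas in the proofs have earlier sources. The balance between drift and noise goes back to Berry and Gallager [3]. Steering a queue by switching between perturbed drifts appears there and in Neely [6]. Auxiliary target rates are used in [10], and learning of multipliers in [5]. Our learning step is a shallow-cut ellipsoid method [4] with noisy data; compare [1], and the adaptive bisection of [18]. Primal solutions are recovered from its cuts in the spirit of [11]. Markov noise is handled by the Poisson equation, as in [2]. The step specific to our problem is to steer in a learned basis that diagonalizes two ellipsoids at once: one describes the fluctuations that the utility tolerates, and the other the drifts that are cheap.

Section 2 fixes notation and Section 3 presents three examples. Section 4 states the model and the main results. Section 5 proves Theorem 1. Section 6 defines the algorithm and proves Theorem 2. Section 7 returns to the examples, and the Appendix contains the estimates for Markov chains.

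## 2 Basic notation

We write $|x|$ for the Euclidean norm in $R^N$ and $\mathbb B$ for the closed unit ball. For a bounded function $f$ of the mode, $\|f\|$ is its supremum norm and $\pi f$ is its stationary mean. We write $a^+=\max(a,0)$.

The letters $c$ and $C$ denote positive constants whose values may change from line to line. Outside Section 7 they depend only on $N$ and on the constant $\kappa$ in (3). The relation $a\asymp b$ means $cb\le a\le Cb$. Throughout, $0<\beta\le1/2$ and

$$L=\log(e/\beta),\qquad \delta=\beta L\le 1 .$$

We use two standard facts about ellipsoids [4, Chapter 3].

**(E1)** For every convex body $B\subset R^N$ there are a point $z$ and an invertible matrix $\Phi$ with $z+\Phi\mathbb B\subseteq B\subseteq z+N\Phi\mathbb B$ (John's theorem).

**(E2)** The set $\{x\in\mathbb B: x_1\le 1/(2N)\}$ lies in an ellipsoid of volume at most $(1-c)\operatorname{vol}\mathbb B$.

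## 3 Motivating examples

### 3.1 Example 1

This is a one-user case of the power minimization problem in [15, Section 3.1], with a continuous channel state. Sending a packet in slot $t$ takes energy $m(t)\in[0,1]$, so the commodity vector is $(m(t),1)$ or $(0,0)$. We minimize the power $x_0$ subject to the rate constraint $x_1\ge1/2$.

The $m(t)$ are i.i.d. and symmetric about $1/2$, with $\mathbb P(|m-1/2|\le s)=(2s)^a$ for $0\le s\le 1/2$. The parameter $a>0$ is unknown. Sending exactly when $m(t)<1/2$ is optimal in the long run, but it lets the short-term rate fall below $1/2$.

### 3.2 Example 2

There are finitely many modes and controls, so $V$ is a polytope. The functions $H$ and $G_j$ have Lipschitz gradients. The network with end-to-end congestion constraints in [15, Section 3.2] is of this kind when its utilities and link costs are smooth. Does the curvature of the constraints force a long window?

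### 3.3 Example 3

There is one commodity and no choice of control: the $b(t)$ are independent fair signs. The utility is $-(|x|-a)^+$, with $0\le a\le 1$. This example will show that neither of our bounds can be improved in general.

## 4 The model and main results

### 4.1 The model

The mode $m(t)$, $t=0,1,\dots$, is a Markov chain on a measurable space, with kernel $P$ and stationary law $\pi$. Controls do not affect it. We assume that there are $\kappa\ge1$ and a linear map $f\mapsto\hat f$ on bounded measurable functions such that

$$\hat f-P\hat f=f-\pi f,\qquad \pi\hat f=0,\qquad \|\hat f\|\le\kappa\|f\|,\qquad \pi|\hat f|\le\kappa\,\pi|f|. \tag{3}$$

Every finite irreducible chain satisfies (3) for some $\kappa$. Every i.i.d. sequence satisfies it with $\kappa=2$.

Put $s_f=P(\hat f^2)-(P\hat f)^2$. The *asymptotic variance* of $f$ is $\sigma^2(f)=\pi s_f$; for i.i.d. modes it is the ordinary variance. The functional $\sigma$ is a seminorm, and

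$$\sigma^2(f)=\pi\big[f(\hat f+P\hat f)\big]\le 2\kappa\|f\|\,\pi|f|. \tag{4}$$

In mode $m$, the available commodity vectors form a non-empty compact set $A(m)\subseteq\mathbb B$. For a price vector $\theta\in R^N$, let

$$b(m,\theta)\in\arg\max_{b\in A(m)}\theta\cdot b,\qquad r_\theta(m)=\theta\cdot b(m,\theta).$$

We assume that this *greedy choice* is measurable. The *rate region* $V\subseteq\mathbb B$ is the compact convex set with support function $\theta\mapsto\pi r_\theta$. In the finite case it is the region of [15].

A *control* is any sequence of random vectors $b(t)\in A(m(t))$. It may depend on future modes. The rates $X(t)$ follow (2), with $X(0)\in\mathbb B$.

The utility $U:R^N\to R$ is concave and 1-Lipschitz. Let $x^*$ maximize $U$ on $V$, and put $U^*=U(x^*)$. The *long-run loss* of a control is

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,[U^*-U(X(t))].$$

### 4.2 Convex constraints

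Suppose that $H$ and the $G_j$ are Lipschitz and that (1) has a Lagrange multiplier $q^*$, as it does under the non-degeneracy condition of [15]. Given a number $\Lambda\ge1+\max_jq_j^*$, set

$$U=H-\Lambda\sum_jG_j^+ . \tag{5}$$

Then $U\le H-q^*\cdot G-\sum_jG_j^+$, so $U^*$ equals the optimal value $H^*$ of (1).

Limit points of the time averages of $\mathbb EX(t)$ lie in $V$. By Jensen's inequality, a long-run loss of at most $\varepsilon$ therefore bounds by $\varepsilon$ the long-run means, along the same subsequence, of both $H^*-H(X(t))$ and $\sum_jG_j(X(t))^+$. Conversely, these two bounds give a loss of at most $(1+\Lambda)\varepsilon$. The normalizations of Section 4.1 are obtained by a change of units.

### 4.3 The critical window

Let $y(\theta)$ maximize $U(y)-\theta\cdot y$ over $y\in2\mathbb B$, and call the maximum $U^\sharp(\theta)$. Define

$$\varphi(x,\theta)=U^\sharp(\theta)+\theta\cdot x-U(x),\qquad D(\theta)=\pi r_\theta+U^\sharp(\theta)-U^*. \tag{6}$$

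The function $\varphi(\cdot,\theta)$ is convex, and it is non-negative on $2\mathbb B$. The function $D$ is the dual optimality gap. For $\eta>0$, the sets of nearly optimal prices and of nearly optimal demands at price $\theta$ are

$$K_\eta=\{\theta:D(\theta)\le\eta\},\qquad B_{\theta,\eta}=\{x\in2\mathbb B:\varphi(x,\theta)\le\eta\}.$$

Let $w_{\theta,\eta}(u)=\max\{u\cdot(x-x'):x,x'\in B_{\theta,\eta}\}$. For $0<\varepsilon\le1$, the *critical window* is

$$T(\varepsilon)=\frac1\varepsilon+\sup_{\eta\ge\varepsilon}\ \sup_{\substack{\theta,\theta'\in K_\eta\\ \theta\ne\theta'}}\ \frac{\sigma^2(r_{\theta'}-r_\theta)}{\eta\; w_{\theta,\eta}(\theta'-\theta)} . \tag{7}$$

### 4.4 Main results

**Theorem 1.** *In the model of Section 4.1, let $0<\beta\le\varepsilon\le1/2$. If some control has long-run loss at most $\varepsilon$, then*

$$1/\beta\ge c\,T(\varepsilon),$$

*where $c>0$ depends only on $\kappa$.*

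The condition $\beta\le\varepsilon$ excludes windows so short that a single slot can move $X(t)$ by much more than the required accuracy.

**Theorem 2.** *In the model of Section 4.1, consider the causal algorithm of Section 6. Its inputs are $\beta$, $U$, $\kappa$, and access to the greedy choices in the current mode. There is a constant $C=C(N,\kappa)$ with the following property. If $0<\varepsilon\le1/2$ and*

$$1/\beta\ge C\,T(\varepsilon)\log(1/\varepsilon),$$

*then, from every initial state,*

$$\mathbb E\,[U^*-U(X(t))]\le\varepsilon\qquad\text{for all } t\ge CL/\beta .$$

*For such $t$, the same bound holds for the plain average $n^{-1}\sum_{s=t}^{t+n-1}b(s)$, for every $n\ge1/\beta$.*

The algorithm first calibrates itself, using at most $2N+1$ greedy evaluations per slot and storing at most $CL$ numbers. Afterwards it makes one greedy choice per slot and updates $N$ virtual queues. Unlike the GPD algorithm, it solves convex problems involving $U$ during calibration, and it must be restarted if the law of the modes changes. We do not treat the processing queues of [15, Section 6.6].

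## 5 Proof of Theorem 1

Section 5.1 collects properties of the dual problem that are used in both proofs. Section 5.2 shows that a good control must keep a certain projection of $X(t)$ nearly constant, although that projection is driven by noise that it cannot cancel cheaply.

### 5.1 Basic properties of the dual problem

Define

$$g(\theta)=\pi b(\cdot,\theta)-y(\theta),\qquad S_{\theta,\theta'}=r_{\theta'}-\theta'\cdot b(\cdot,\theta)\ge0 .$$

Direct substitution gives

$$\varphi(x^*,\theta)+[\pi r_\theta-\theta\cdot x^*]=D(\theta), \tag{8}$$

$$\varphi(y(\theta),\theta')+\pi S_{\theta,\theta'}=D(\theta')-D(\theta)-g(\theta)\cdot(\theta'-\theta). \tag{9}$$

All terms on the left are non-negative. Thus $D\ge0$, and $g(\theta)$ is a subgradient of $D$ at $\theta$. In particular, $D$ is convex and 3-Lipschitz.

**Lemma 1.**

(i) *$D(\theta^*)=0$ for some $\theta^*$, and $D(\theta)\ge|\theta|-1$ for all $\theta$.*

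(ii) *For $x\in2\mathbb B$ and $u\in R^N$,*

$$|u\cdot(x-y(\theta))|\le(1+\varphi(x,\theta)/\eta)\,w_{\theta,\eta}(u). \tag{10}$$

*If $\theta\in K_\eta$ and $\varepsilon\le\min(1,\eta)$, then*

$$|\theta|\le2\eta/\varepsilon,\qquad |u|\le7w_{\theta,\eta}(u)/\varepsilon. \tag{11}$$

(iii) *If $p\pm h\in K_\eta$, then $\pi(r_{p+h}+r_{p-h}-2r_p)\le2\eta$ and $w_{p,\eta}(h)\le4\eta$.*

(iv) *$T$ is non-increasing, $T(\varepsilon)\le57\kappa/\varepsilon^2$, and $T(\varepsilon/k)\le k^2T(\varepsilon)$ for $k\ge1$.*

**Proof:** (i) Since $x^*$ is optimal, $U$ has a supergradient $\theta^*$ at $x^*$ such that $x^*$ maximizes $\theta^*\cdot v$ on $V$. Both terms on the left of (8) vanish at $\theta^*$. For the inequality, use $y=x^*-\theta/|\theta|$ in the definition of $U^\sharp$.

(ii) By convexity, $y(\theta)+(x-y(\theta))/(1+\varphi(x,\theta)/\eta)$ lies in $B_{\theta,\eta}$. This gives (10). If $\theta\in K_\eta$, then $|\theta|\le1+\eta$, so $\varphi(x,\theta)\le4(2+\eta)$ on $2\mathbb B$. Applying (10) at $x=\pm2u/|u|$ gives $|u|\le(5/2+4/\eta)w_{\theta,\eta}(u)$.

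(iii) The second differences of the convex functions $\pi r_\theta$ and $U^\sharp(\theta)$ at $p$, with step $h$, are non-negative and sum to at most $2\eta$. For $x,x'\in B_{p,\eta}$, it follows that

$$0\le\varphi(x,p-h)+\varphi(x',p+h)\le4\eta-h\cdot(x-x').$$

(iv) Monotonicity is clear. With $u=\theta'-\theta$, we have $\|r_{\theta'}-r_\theta\|\le|u|$. By (4) and (11), the numerator in (7) is at most $2\kappa(4\eta/\varepsilon)(7w_{\theta,\eta}(u)/\varepsilon)$. Finally, for $\eta\le\varepsilon$ we have $K_\eta\subseteq K_\varepsilon$ and, by convexity, $w_{\theta,\eta}\ge(\eta/\varepsilon)w_{\theta,\varepsilon}$. □

### 5.2 The lower bound

Fix a subsequence along which the long-run loss is attained. For a bounded process $Y$, let $\langle Y\rangle$ be the upper limit of $n^{-1}\sum_{t<n}\mathbb EY(t)$ along it. This functional is subadditive and invariant under time shifts.

Put $\Delta_\theta(t)=r_\theta(m(t))-\theta\cdot b(t)\ge0$. By (2),

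$$\Delta_\theta(t)+\varphi(X(t),\theta)=r_\theta(m(t))+U^\sharp(\theta)-U(X(t))-\theta\cdot\frac{X(t+1)-X(t)}{\beta}.$$

The last term telescopes. Hence, for $\eta\ge\varepsilon$ and $\theta\in K_\eta$,

$$\langle\Delta_\theta+\varphi(X,\theta)\rangle\le D(\theta)+\varepsilon\le2\eta. \tag{12}$$

Fix distinct $\theta,\theta'\in K_\eta$, and write

$$u=\theta'-\theta,\qquad f=r_{\theta'}-r_\theta,\qquad \bar w=\min\{w_{\theta,\eta}(u),\eta\}.$$

It suffices to prove $\sigma^2(f)\le C\bar w\eta/\beta$, because $1/\varepsilon\le1/\beta$. By (11), $\|f\|\le|u|\le7\bar w/\beta$.

We claim that, for some constant $z$,

$$\langle|u\cdot b-f(m)|\rangle\le4\eta,\qquad \langle|u\cdot X-z|\rangle\le4\bar w. \tag{13}$$

The first bound follows from (12), since $u\cdot b-f(m)=\Delta_\theta-\Delta_{\theta'}$. For the second, note that $u\cdot X$ differs by a constant from $\varphi(X,\theta')-\varphi(X,\theta)$. This gives the bound $4\eta$ for one choice of $z$. The choice $z=u\cdot y(\theta)$ gives the bound $3w_{\theta,\eta}(u)$, by (10) and (12).

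If $\bar w\le\beta\eta$, then (4) already gives $\sigma^2(f)\le C\bar w^2/\beta^2\le C\bar w\eta/\beta$.

Otherwise let $n=\lceil\bar w/(\beta\eta)\rceil$. Then $n\le2\bar w/(\beta\eta)$ and $n-1\le1/\beta$. The weights $a_i=(1-\beta)^{n-1-i}$, $0\le i<n$, are monotone and lie in $[1/4,1]$. We have

$$X(t+n)-(1-\beta)^nX(t)=\beta\sum_{i<n}a_i\,b(t+i).$$

Take the scalar product with $u$ and use (13). For some constant $z'$,

$$\Big\langle\Big|\sum_{i<n}a_if(m(t+i))-z'\Big|\Big\rangle\le\frac{8\bar w}{\beta}+4n\eta\le\frac{16\bar w}{\beta}.$$

The left side involves only the modes. By Proposition 2 of the Appendix, it is at least $c\sqrt n\,\sigma(f)-C\|f\|$. Therefore $\sqrt n\,\sigma(f)\le C\bar w/\beta$, and again $\sigma^2(f)\le C\bar w\eta/\beta$. None of these constants involves $N$. □

## 6 The calibrated greedy algorithm

Sections 6.1–6.3 define the algorithm, and Sections 6.4–6.6 prove Theorem 2. The definition uses a large constant $C_1$ and small constants $c_1,c_2$. They depend only on $N$ and $\kappa$, and are chosen in this order in the proofs. We set $R=8N$ and require from the outset that $C_1\ge2R+2$ and $c_1\le1/(R+1)$.

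### 6.1 Measurements

Let $f$ be a function of the mode with a known bound $F\ge\|f\|$. Proposition 3 of the Appendix gives a procedure that observes $f(m(t))$ for at most $C/\beta$ slots and returns an estimate $\tilde f$ and an error bar $\operatorname{err}(f)$. With conditional probability at least $1-\beta^2$, given the past,

$$|\tilde f-\pi f|\le\operatorname{err}(f),\qquad \sigma(f)\sqrt\delta\le\operatorname{err}(f)\le C\big(\sigma(f)\sqrt\delta+F\delta\big). \tag{14}$$

We call this *measuring* $f$, and say that the measurement *succeeds* if (14) holds. Several functions can be measured in the same slots. Each function we measure has the form $h\cdot b(\cdot,\theta)$, and we take $F=|h|$.

### 6.2 Calibration

The algorithm maintains a level $\eta$, a list of cuts, and an ellipsoid of prices $\mathcal E=p+RE\mathbb B$. Here $E$ is an invertible matrix with columns $e_1,\dots,e_N$. The *test prices* are

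$$\mathcal P=\{p,\ p\pm e_1,\dots,p\pm e_N\}.$$

Initially $\eta=1$ and $\mathcal E=\beta^{-1}\mathbb B$. The controls applied during calibration are arbitrary. The following round is repeated while $\eta\ge\delta/c_2$.

**Step 1.** Measure $e_j\cdot b(\cdot,\theta)$ for all $j$ and all $\theta\in\mathcal P$. Define $\tilde g(\theta)$ by requiring $e_j\cdot\tilde g(\theta)$ to equal the estimate minus $e_j\cdot y(\theta)$. Let $\gamma=\max_{\theta\in\mathcal P}|E^\top\tilde g(\theta)|$, and let $\bar e$ be $\sqrt N$ times the largest error bar. If $\bar e>c_1\max(\eta,\gamma)$, stop.

**Step 2.** If $\gamma\ge\eta$, record a new cut $k$. It consists of a maximizing test price $\theta_k$, the vector $\tilde g_k=\tilde g(\theta_k)$, and the number $\gamma_k=\gamma$. Replace $\mathcal E$ by the ellipsoid of least volume containing

$$\{\theta\in\mathcal E:\tilde g_k\cdot(\theta-p)\le4\gamma_k\}. \tag{15}$$

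**Step 3.** If instead $\gamma<\eta$, build a controller as in Section 6.3. It includes vectors $u_i$ and numbers $\lambda_i$, $1\le i\le N$. Measure $f_i=u_i\cdot b(\cdot,p)$. If $\lambda_i\operatorname{err}(f_i)^2\le c_2$ for all $i$, *accept* the controller and halve $\eta$. Otherwise stop.

Calibration also stops if a controller cannot be built, or if the number of rounds exceeds the bound in Lemma 2. Neither happens when all measurements succeed. Calibration thus ends at a time $t_0\le CL/\beta$. From then on the last accepted controller is used. If there is none, the controls are arbitrary.

### 6.3 The controller

**The basis.** Put $\eta_1=C_1\eta$ and $B=B_{p,\eta_1}$. Take $z$ and $\Phi$ for $B$ as in (E1). Using the singular value decomposition of $E^\top\Phi$, choose a basis $d_1,\dots,d_N$ such that

- the vectors $\Phi^{-1}d_i$ are orthogonal and have length $c_1/(9\sqrt N)$;
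- the vectors $E^\top d_i$ are orthogonal.

Let $u_1,\dots,u_N$ be the dual basis, and put $\lambda_i=|E^\top d_i|/\eta$.

**The price mixtures.** For each of the $2N$ labels $\ell=(i,\pm)$, put $\zeta_\ell=\pm d_i/\lambda_i$. Find numbers $\nu_k\ge0$, indexed by the recorded cuts, with

$$\tilde g(p)+\sum_k\nu_k\tilde g_k=\zeta_\ell,\qquad \sum_k\nu_k\gamma_k\le4R\eta. \tag{16}$$

Let $\bar\nu_\ell=1+\sum_k\nu_k$. Since $\gamma_k\ge\eta$, we have $\bar\nu_\ell\le4R+1$. Let $\mu_\ell$ be the distribution on prices that gives weight $1/\bar\nu_\ell$ to $p$ and weight $\nu_k/\bar\nu_\ell$ to $\theta_k$. Define the target rate

$$y_\ell=(1-c_1)\int y(\theta)\,\mu_\ell(d\theta)+c_1z .$$

**Control rule.** *Start with the vector of virtual queues $Z(t_0)=0$. In slot $t$, let $q_i(t)$ be $u_i\cdot Z(t)$ truncated to $[-1,1]$, and put*

$$\omega_{(i,\pm)}(t)=\frac{1\mp q_i(t)}{2N}.$$

*Draw a price $\theta$ from $\sum_\ell\omega_\ell(t)\mu_\ell$ and choose $b(t)=b(m(t),\theta)$. With $\bar y(t)=\sum_\ell\omega_\ell(t)y_\ell$, update*

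$$Z(t+1)=(1-\beta)Z(t)+\beta\,(b(t)-\bar y(t)). \tag{17}$$

### 6.4 Properties of the calibration

Throughout this subsection we assume that all measurements succeed. In every round we then have $|E^\top(\tilde g(\theta)-g(\theta))|\le\bar e$ for $\theta\in\mathcal P$. Put $\Gamma=\max_{\theta\in\mathcal P}|E^\top g(\theta)|$, so that $\Gamma\le\gamma+\bar e$. We write $p_k$ and $E_k$ for the values of $p$ and $E$ when cut $k$ was made.

**Lemma 2.** *In every round, $K_\eta\subseteq\mathcal E$ and $D\le(R+1)\Gamma$ on $\mathcal P$. In Step 3, $\mathcal P\subseteq K_{(2R+2)\eta}$. Every cut satisfies*

$$\tilde g_k\cdot(\theta^*-p_k)\le3\gamma_k. \tag{18}$$

*There are at most $CL$ rounds.*

**Proof:** Initially $K_1\subseteq2\mathbb B\subseteq\mathcal E$. Suppose that $K_\eta\subseteq\mathcal E$ and cut $k$ is made. For $\theta\in K_\eta$, the subgradient inequality gives $g(\theta_k)\cdot(\theta-\theta_k)\le\eta$. Hence

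$$\tilde g_k\cdot(\theta-p)\le\eta+\gamma_k+(R+1)\bar e\le3\gamma_k .$$

This proves (18) and preserves the inclusion. Halving $\eta$ also preserves it.

Since $\theta^*\in\mathcal E$, each test price satisfies $D(\theta)\le g(\theta)\cdot(\theta-\theta^*)\le(R+1)\Gamma$. In Step 3 we have $\Gamma\le2\eta$.

By (E2), each cut multiplies the volume of $\mathcal E$ by at most $1-c$. The set $K_\eta$ contains a ball of radius $\eta/3\ge\beta/3$. There are therefore at most $CL$ cuts. There are also at most $CL$ levels. □

The next lemma shows that the recorded cuts can produce a drift in any direction at a cost of order $\eta$.

**Lemma 3.** *In Step 3, system (16) is solvable for every $\ell$. For a suitable $C_1$, and a constant $C$ that does not depend on $c_1$,*

$$\int\big[\pi S_{\theta,p}+\varphi(y(\theta),p)\big]\mu_\ell(d\theta)\le\eta_1,\qquad \Big|E^\top\Big(\int g\,d\mu_\ell-\frac{\zeta_\ell}{\bar\nu_\ell}\Big)\Big|\le Cc_1\eta. \tag{19}$$

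**Proof:** By Lemmas 1(i) and 2, the test prices have norm at most $2R+3$. Since $1/\beta\ge1/c_2$, the ellipsoid $\mathcal E$ lies in the interior of the initial ball when $c_2$ is small.

Let $\mathcal K$ be the intersection of all the half-spaces used in (15). It contains $\theta^*$, and its intersection with the initial ball lies in $\mathcal E$. By convexity, $\mathcal K\subseteq\mathcal E$. Together with (18), this gives

$$\{h:\tilde g_k\cdot h\le\gamma_k\text{ for all }k\}\subseteq\mathcal E-\theta^*\subseteq2RE\mathbb B .$$

Take polars. The convex hull of $0$ and the vectors $\tilde g_k/\gamma_k$ contains every $\zeta$ with $|E^\top\zeta|\le1/(2R)$. Since $|E^\top(\zeta_\ell-\tilde g(p))|\le2\eta$, system (16) is solvable.

Now fix a cut $k$. For $\theta\in\mathcal P$, the point $\theta^*+(\theta-\theta^*)/(2R+2)$ lies in $K_\eta$, which is contained in $p_k+RE_k\mathbb B$. It follows that every $e_j$, and also $p-\theta_k$, lies in $CE_k\mathbb B$. When the cut was made, we had $|E_k^\top(\tilde g_k-g(\theta_k))|\le c_1\gamma_k$, and so $|E_k^\top g(\theta_k)|\le2\gamma_k$. Using (9), we obtain

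$$|E^\top(\tilde g_k-g(\theta_k))|\le Cc_1\gamma_k,\qquad \pi S_{\theta_k,p}+\varphi(y(\theta_k),p)\le D(p)+C\gamma_k\le C\gamma_k .$$

For the price $p$ itself, the first quantity is at most $c_1\eta$ and the second is zero. Summing with the weights in (16) proves (19). □

We next record the geometry of the controller. Put

$$B'=(1-c_1)B+c_1z,\qquad \mathcal Q=\{x:|u_i\cdot x|\le3\text{ for all }i\},\qquad \bar b_\ell(m)=\int b(m,\theta)\,\mu_\ell(d\theta).$$

**Lemma 4.** *If $c_1$ is small enough, the following hold in Step 3.*

(i) *Every $y_\ell$ lies in $B'$, and $B'+3\mathcal Q\subseteq B$.*

(ii) *$\lambda_i|u_i\cdot x|\le|E^\top x|/\eta$ for all $x$. Moreover, $\lambda_i\le C$, $w_{p,\eta_1}(u_i)\le C$ and $|u_i|\le C/\eta$.*

(iii) *Let $c_3=1/(2N(4R+1))$. Whenever $q_i(t)=\pm1$,*

$$\pm\,u_i\cdot\sum_\ell\omega_\ell(t)\,(\pi\bar b_\ell-y_\ell)\le-c_3/\lambda_i .$$

**Proof:** (i) By (19) and convexity, $\int y\,d\mu_\ell\in B$. The lengths of the vectors $\Phi^{-1}d_i$ were chosen so that $3\mathcal Q\subseteq c_1\Phi\mathbb B$. Finally, $z+\Phi\mathbb B\subseteq B$.

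(ii) Orthogonality gives $|E^\top x|^2=\eta^2\sum_i\lambda_i^2(u_i\cdot x)^2$. By Lemma 1(iii),

$$|E^\top(x-x')|\le4\sqrt N\,\eta_1\qquad\text{for }x,x'\in B. \tag{20}$$

Since $z\pm d_i\in B$, this bounds $\lambda_i$. The inclusion $B\subseteq z+N\Phi\mathbb B$ bounds $w_{p,\eta_1}(u_i)$, and then (11) bounds $|u_i|$.

(iii) We have $\pi\bar b_\ell-y_\ell=\int g\,d\mu_\ell+c_1(\int y\,d\mu_\ell-z)$. By (19), (20) and the first inequality of (ii),

$$\lambda_i\,\big|u_i\cdot(\pi\bar b_\ell-y_\ell-\zeta_\ell/\bar\nu_\ell)\big|\le Cc_1,$$

where $C$ does not depend on $c_1$. Choose $c_1$ so that the right side is at most $c_3$. The number $\lambda_iu_i\cdot\zeta_\ell$ equals $\pm1$ for $\ell=(i,\pm)$ and is zero for the other labels. When $q_i=\pm1$, the label $(i,\mp)$ has weight $1/N$ and the label $(i,\pm)$ has weight zero. The claim follows from $\bar\nu_\ell\le4R+1$. □

From now on $c_1$ is fixed. The next lemma connects the algorithm with formula (7).

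**Lemma 5.** *There is $c>0$, depending also on $c_2$, such that if $0<\varepsilon'\le 1$ and $\delta T(\varepsilon')\le c$, then a controller is accepted at every level $\eta=2^{-j}\in[\varepsilon',1]$.*

**Proof:** Fix such a level and write $T=T(\eta)$. Then $\delta/\eta\le\delta T\le c$, so $\eta\ge\delta/c_2$ when $c$ is small. We check that neither test stops the calibration.

*The test in Step 1.* Put $\eta'=\eta+(R+1)\Gamma$. By Lemma 2, $\mathcal P\subseteq K_{\eta'}$. By (11), the test prices and the $e_j$ have norm at most $2\eta'/\eta$. By (7) and Lemma 1(iii),

$$\sigma^2(r_{p\pm e_j}-r_p)\le4T\eta'^2 .$$

For $\theta,\theta'\in\mathcal P$, identity (9) gives $\pi S_{\theta,\theta'}\le\eta'+2\Gamma\le2\eta'$. Also $\|S_{\theta,\theta'}\|\le4\eta'/\eta$. Hence (4) gives $\sigma^2(S_{\theta,\theta'})\le CT\eta'^2$. Now

$$2e_j\cdot b(\cdot,\theta)=r_{p+e_j}-r_{p-e_j}-S_{\theta,p+e_j}+S_{\theta,p-e_j},$$

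so $\sigma(e_j\cdot b(\cdot,\theta))\le C\sqrt T\,\eta'$. By (14),

$$\bar e\le C\sqrt{\delta T}\,\eta'\le C\sqrt{\delta T}\,(\eta+\gamma+\bar e).$$

For small $c$, this implies $\bar e\le c_1\max(\eta,\gamma)$.

*The test in Step 3.* Put $h=\eta\lambda_iu_i/\sqrt N$. By Lemma 4(ii), $h\in E\mathbb B/\sqrt N$. Thus $p\pm h$ lie in the convex hull of $\mathcal P$, and hence in $K_{\eta_1}$. The same lemma gives $w_{p,\eta_1}(h)\le C\eta\lambda_i$ and $|h|\le C\lambda_i$. By (7),

$$\sigma^2(r_{p+h}-r_p)\le CT\eta^2\lambda_i .$$

The function $S=r_{p+h}-r_p-h\cdot b(\cdot,p)$ satisfies $0\le S\le r_{p+h}+r_{p-h}-2r_p$. Therefore $\pi S\le2\eta_1$ and $\|S\|\le C\lambda_i$. By (4), $\sigma^2(S)\le C\eta\lambda_i\le CT\eta^2\lambda_i$.

It follows that $\sigma^2(h\cdot b(\cdot,p))\le CT\eta^2\lambda_i$, that is, $\lambda_i\sigma^2(f_i)\le CT$. By (14),

$$\lambda_i\operatorname{err}(f_i)^2\le C\big(\delta T+(\delta/\eta)^2\big),$$

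which is at most $c_2$ for small $c$. □

### 6.5 The virtual queues stay small

Let $\mathcal F_t$ be generated by the modes up to time $t$ and the random choices before time $t$. We condition on $\mathcal F_{t_0}$, and suppose that all measurements succeeded and a controller was accepted. The symbols $\eta,p,E,u_i,\lambda_i$ now refer to the last accepted controller. By the acceptance rule and (14),

$$\delta/\eta\le c_2,\qquad \sigma^2(f_i)\le c_2/(\delta\lambda_i). \tag{21}$$

**Lemma 6.** *If $c_2$ is small enough, then $\mathbb P(Z(t)\notin\mathcal Q)\le C\beta$ for all $t\ge t_0$.*

**Proof:** Fix $i$ and drop it from $u_i,\lambda_i,f_i$. We bound the probability that $u\cdot Z(t)>3$; the other sign is treated in the same way. The constants $C$ in this proof do not depend on $c_2$.

We first compare the chosen controls with the greedy choice at price $p$. For $b\in A(m)$,

$$|e_j\cdot(b-b(m,p))|\le[r_p(m)-p\cdot b]+(r_{p+e_j}+r_{p-e_j}-2r_p)(m).$$

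This follows by adding the inequalities $\pm e_j\cdot b\le r_{p\pm e_j}(m)-p\cdot b$ and $\mp e_j\cdot b(m,p)\le r_{p\mp e_j}(m)-r_p(m)$. Define

$$\chi(m)=\sum_\ell\int|u\cdot(b(m,\theta)-b(m,p))|\,\mu_\ell(d\theta).$$

By (19) and Lemmas 1(iii) and 4(ii),

$$\pi\chi\le C/\lambda,\qquad \|\chi\|\le C/\eta. \tag{22}$$

The functions $h_\ell=u\cdot\bar b_\ell-f$ satisfy $|h_\ell|\le\chi$. Put $F_t=f+\sum_\ell\omega_\ell(t)h_\ell$. Then $\mathbb E[u\cdot b(t)\mid\mathcal F_t]=F_t(m(t))$. By (3),

$$u\cdot b(t)=\pi F_t+\xi(t+1)+\hat F_t(m(t))-\hat F_t(m(t+1)), \tag{23}$$

where

$$\xi(t+1)=[u\cdot b(t)-F_t(m(t))]+[\hat F_t(m(t+1))-P\hat F_t(m(t))]$$

is a martingale difference. It satisfies $|\xi|\le C/\eta$. Its conditional variance is at most $v(m(t))$, where

$$v=C\Big(\chi/\eta+s_f+\sum_\ell s_{h_\ell}\Big).$$

By (4), (21) and (22), we have $\|v\|\le C/\eta^2$ and $\pi v\le Cc_2/(\delta\lambda)$.

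The weights $\omega_\ell$ change by at most $C\beta/\eta$ per slot, because $|Z(t+1)-Z(t)|\le6\beta$. Hence $|\hat F_t-\hat F_{t-1}|\le\psi$, where

$$\psi=\frac{C\beta}{\eta}\sum_\ell|\hat h_\ell| .$$

By (3), (21) and (22), we have $\|\psi\|\le C/\eta$ and $\pi\psi\le Cc_2/\lambda$. The last two terms of (23), summed over any time interval, are at most $C/\eta$ plus the sum of $\psi(m(\cdot))$ over that interval.

Suppose now that $u\cdot Z(t)>3$. Let $s$ be the earliest time such that $u\cdot Z\ge1$ throughout $[s,t]$. Then $s>t_0$, and $u\cdot Z(s)\le1+C\beta/\eta$. On $[s,t]$, the term $-\beta Z$ in (17) can only decrease $u\cdot Z$, and Lemma 4(iii) applies. Summing (23) gives

$$3<1+\frac{C\beta}{\eta}+\beta\sum_{\tau=s}^{t-1}\big[\xi(\tau+1)+\psi(m(\tau))\big]-\frac{\beta c_3(t-s)}{\lambda}.$$

For small $c_2$ we have $C\beta/\eta\le1$. Thus $s<t$, and multiplication by $2L$ yields

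$$2\delta\sum_{\tau=s}^{t-1}\big[\xi(\tau+1)+\psi(m(\tau))\big]>2L+\frac{2\delta c_3(t-s)}{\lambda}. \tag{24}$$

For each fixed $s$, apply Proposition 1 of the Appendix to the differences $2\delta\xi$, with $\rho=4\delta^2v+2\delta\psi$. We have $|2\delta\xi|\le Cc_2$, $\|\rho\|\le Cc_2$ and $\pi\rho\le Cc_2\delta/\lambda$. For small $c_2$, the hypotheses of that proposition hold and $12\pi\rho\le\delta c_3/\lambda$. By Markov's inequality, (24) has probability at most

$$2e^{-2L}\exp\big(-\delta c_3(t-s)/\lambda\big).$$

The sum over $s<t$ is at most $2\beta^2\lambda/(\delta c_3)\le C\beta$. □

### 6.6 Proof of Theorem 2

We keep the conditioning of Section 6.5. Since $D(p)\ge0$, every $x$ satisfies

$$U^*-U(x)\le\varphi(x,p)+\pi r_p-p\cdot x. \tag{25}$$

Let $t\ge t_0+L/\beta$, so that $(1-\beta)^{t-t_0}\le\beta$. By (2) and (17), $X-Z$ is the exponentially weighted average of the targets $\bar y(s)\in B'$, started from $X(t_0)$. Thus $X(t)-Z(t)$ is within $3\beta$ of $B'$.

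By Lemmas 4(i) and 6, $X(t)$ is within $3\beta$ of $B$ with probability at least $1-C\beta$. The function $\varphi(\cdot,p)$ is $C$-Lipschitz and $X(t)$ is bounded. Hence

$$\mathbb E\varphi(X(t),p)\le\eta_1+C\beta .$$

Next put $\bar S=\sum_\ell\int S_{\theta,p}\,\mu_\ell(d\theta)$. Then $\|\bar S\|\le C$, and $\pi\bar S\le2N\eta_1$ by (19). Also

$$\mathbb E[p\cdot b(s)\mid\mathcal F_s]\ge(r_p-\bar S)(m(s)).$$

The decomposition (27) in the Appendix now gives $\mathbb E\,p\cdot X(t)\ge\pi r_p-2N\eta_1-C\beta$. By (25), the expected loss at time $t$ is at most $C\eta$.

For a plain average over $n\ge1/\beta$ slots, (17) gives

$$\frac1n\sum_{s=t}^{t+n-1}b(s)=\frac1n\sum_{s=t}^{t+n-1}\Big[y'+Z(s)+\frac{Z(t+n)-Z(t)}{n\beta}\Big],$$

where $y'\in B'$ is the average of the targets. Each bracket is bounded, and lies in $B'+3\mathcal Q\subseteq B$ with probability at least $1-C\beta$. By convexity, the expected value of $\varphi(\cdot,p)$ at the average is at most $\eta_1+C\beta$. The linear term in (25) is bounded as before. The expected loss is again at most $C\eta$.

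It remains to remove the conditioning and choose the level. Some measurement fails with probability at most $CL\beta^2\le C\beta$, and the loss never exceeds 2. If $\delta T(\varepsilon')\le c$ and no measurement fails, Lemma 5 gives $\eta<2\varepsilon'$. Since $\beta\le\varepsilon'$, the unconditional expected loss is at most $C'\varepsilon'$, for a constant $C'\ge1$.

Take $\varepsilon'=\varepsilon/C'$. By Lemma 1(iv), it suffices to have $\delta T(\varepsilon)\le c/C'^2$. The function $\delta=\beta\log(e/\beta)$ increases with $\beta$, and $T(\varepsilon)\le57\kappa/\varepsilon^2$. The required inequality therefore follows from the hypothesis of the theorem when its constant is large enough. □

## 7 Examples of Section 3: Solutions

In Sections 7.1 and 7.2, constants may depend on the instance, and we suppress the fixed change of units required by Section 4.1. By Lemma 1(iv), only small $\eta$ matter in (7).

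### 7.1 Example 1

Take $U(x)=-x_0-2(1/2-x_1)^+$. We show that

$$T(\varepsilon)\asymp\varepsilon^{-2+1/(1+a)}. \tag{26}$$

Here $x^*=(\mathbb E[m;\,m<1/2],\,1/2)$. At the price $\theta_s=(-1,1/2+s)$ with $|s|\le1/2$, we have $\varphi(x^*,\theta_s)=0$ and

$$D(\theta_s)=\frac12\int_0^{|s|}(2t)^a\,dt\asymp|s|^{1+a}.$$

Let $\theta\in K_\eta$. Since $\varphi(x^*\pm(1,0),\theta)\ge0$, identity (8) shows that the first coordinate of $\theta$ is within $\eta$ of $-1$. As $D$ is convex and Lipschitz, $K_\eta$ has diameter at most $C\eta^{1/(1+a)}$. By (4) and (11), the ratio in (7) is at most $C|\theta'-\theta|/\eta^2$. This proves the upper bound.

For the lower bound, use the prices $(-1,1/2)$ and $(-1,1/2+s)$, with $s=c\varepsilon^{1/(1+a)}$. Their revenue difference equals $s$ when $m<1/2$ and vanishes when $m>1/2+s$. Its variance is therefore at least $cs^2$. At the first price, all $\varepsilon$-optimal demands satisfy $|x_1-1/2|\le2\varepsilon$, so the width in (7) is at most $4\varepsilon s$. This proves (26). Every exponent in $(1,2)$ occurs, and Theorem 2 attains it, up to the logarithm, without knowing $a$.

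Now let $a=1$, and consider the GPD algorithm as defined in [15]. It sends when $m(t)<q(t)=\beta Q(t)$, where $Q(t+1)=[Q(t)+1/2-b_1(t)]^+$. Take $1/\beta$ to be an integer and $q(0)=X_1(0)=1/2$. Then $q(t)$ stays in $[0,1]$ and the reflection is never used.

The variables $\xi(t)=b_1(t)-q(t)$ are bounded martingale differences with conditional variance $q(t)(1-q(t))$. Solving the two linear recursions gives $\mathbb E(q(t)-1/2)^2\le\beta$ and

$$X_1(t)-\tfrac12=\beta\sum_{i<t}\big[(1-\beta)^i-i\beta(1-\beta)^{i-1}\big]\xi(t-1-i).$$

For small $\beta$ and $t\ge1/\beta$, this sum has mean zero, variance at least $c\beta$, and fourth moment at most $C\beta^2$. By Hölder's inequality, $\mathbb E(1/2-X_1(t))^+\ge c\sqrt\beta$. By Section 4.2, the long-run loss is at least $c\sqrt\beta$. The GPD algorithm thus needs a window of order at least $\varepsilon^{-2}$, whereas $T(\varepsilon)\asymp\varepsilon^{-3/2}$.

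### 7.2 Example 2

Let $x^*$ solve (1), and let $U$ be given by (5). Let $\mathcal T$ be the linear space parallel to the smallest face of $V$ containing $x^*$. Let $\mathcal S$ be the space orthogonal to the gradients of the constraints active at $x^*$. Assume the transversality condition

$$\mathcal S+\mathcal T=R^N .$$

It holds if the active gradients are linearly independent on $\mathcal T$. We show that $T(\varepsilon)\asymp1/\varepsilon$.

Let $\theta\in K_\eta$, and denote orthogonal projections by subscripts. The point $x^*$ lies in the relative interior of its face, so (8) gives $|\theta_{\mathcal T}|\le C\eta$. For small $s\in\mathcal S$, smoothness and (8) give

$$0\le\varphi(x^*+s,\theta)\le\eta+(\theta-\nabla H(x^*))\cdot s+C|s|^2 .$$

Taking $|s|=\sqrt\eta$ shows that $|(\theta-\nabla H(x^*))_{\mathcal S}|\le C\sqrt\eta$. It then shows that $\varphi(x^*+s,\theta)\le C\eta$ for all such $s$. By (10), $w_{\theta,\eta}(u)\ge c\sqrt\eta\,|u_{\mathcal S}|$ for every $u$.

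Now take $u=\theta'-\theta$ with $\theta'\in K_\eta$. Transversality and (11) give

$$|u|^2\le C\big(|u_{\mathcal T}|^2+|u_{\mathcal S}|^2\big)\le C\big(\eta|u|+\sqrt\eta\,|u_{\mathcal S}|\big)\le Cw_{\theta,\eta}(u).$$

The ratio in (7) is therefore at most $C/\eta$. Smooth non-linear constraints that satisfy the transversality condition can thus be met on windows of order $\varepsilon^{-1}\log(1/\varepsilon)$. This holds even when the dual function grows only quadratically, the case in which the bound of [16] is $O(\varepsilon^{-3/2})$.

### 7.3 Example 3

Here $V=\{0\}$, $D=U^\sharp$, and $\sigma^2(r_{\theta'}-r_\theta)=(\theta'-\theta)^2$.

For $a=0$, the prices $0$ and $1$ show that $T(\varepsilon)\ge1/(2\varepsilon^2)$. The long-run loss is at most $\sqrt\beta$. The bound in Theorem 1 is therefore attained up to a constant.

For $a=\sqrt\varepsilon$, we have $D(\theta)\ge a|\theta|$, and $\varphi(x,\theta)=D(\theta)+\theta x$ on $[-a,a]$. Thus $K_\eta$ has diameter at most $2\eta/a$, and $w_{\theta,\eta}(u)\ge a|u|$ for $\theta\in K_\eta$. Hence $T(\varepsilon)\le3/\varepsilon$.

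Let $\varepsilon$ be small, $\beta\le\varepsilon$, $X(0)=0$ and $t\ge1/\beta$. Divide the $\lfloor1/\beta\rfloor$ most recent terms of $X(t)$ into $k=\lceil C\varepsilon/\beta\rceil$ nearly equal blocks. By symmetry and the Paley–Zygmund inequality, each block exceeds $c\sqrt{\beta/k}$ with probability at least $c$. The sum of the remaining terms is non-negative with probability at least $1/2$. By independence,

$$\mathbb P(X(t)\ge2\sqrt\varepsilon)\ge e^{-C\varepsilon/\beta}.$$

The loss is at least $\sqrt\varepsilon\,e^{-C\varepsilon/\beta}$. Accuracy $\varepsilon$ therefore requires $1/\beta\ge cT(\varepsilon)\log(1/\varepsilon)$. The logarithm cannot be removed from Theorem 2 with a constant that is uniform over instances.

## Appendix: Auxiliary facts about the mode process

The statements below hold from every initial mode, and hence conditionally on the past. Their constants depend only on $\kappa$.

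Let $a_0,\dots,a_{n-1}\in[-1,1]$ satisfy $\sum_{i\ge 1}|a_i-a_{i-1}|\le2$. By (3) and summation by parts,

$$\sum_{i<n}a_i\big(f(m(i))-\pi f\big)=M+M',\qquad |M'|\le4\kappa\|f\|, \tag{27}$$

where $M=\sum_{i<n}a_i[\hat f(m(i+1))-P\hat f(m(i))]$ is a sum of martingale differences.

**Proposition 1.** *Let $0\le\rho\le1/(24\kappa)$. Let $\xi(t+1)$ be martingale differences for a filtration $(\mathcal F_t)$ with respect to which $m(t)$ is Markov. Suppose that $|\xi|\le1/2$ and $\mathbb E[\xi(t+1)^2\mid\mathcal F_t]\le\rho(m(t))$. Then*

$$\mathbb E\exp\sum_{t<n}\big[\xi(t+1)+\rho(m(t))\big]\le2\exp(12n\,\pi\rho).$$

**Proof:** The function $W=1+12\hat\rho$ takes values in $[1/2,3/2]$, and

$$PW=W-12\rho+12\pi\rho\le W\exp(-8\rho+24\pi\rho).$$

Also $\mathbb E[e^{2\xi(t+1)}\mid\mathcal F_t]\le e^{4\rho(m(t))}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\sqrt{W(m(t+1))}\;e^{\xi(t+1)+\rho(m(t))}\,\Big|\,\mathcal F_t\Big]\le\sqrt{W(m(t))}\;e^{12\pi\rho}.$$

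Iterate this inequality and use the bounds on $W$. □

**Proposition 2.** *Suppose also that $|a_i|\ge1/4$ for all $i$. Let $S$ be the sum in (27), and let $s=\sqrt n\,\sigma(f)+\|f\|>0$. Then, for every real $z$,*

$$\mathbb Ee^{c|S|/s}\le C,\qquad \mathbb E|S-z|\ge c\sqrt n\,\sigma(f)-C\|f\|.$$

**Proof:** Apply Proposition 1 to the terms of $\pm cM/s$, with $\rho=c^2s_f/s^2$. This gives $\mathbb Ee^{c|M|/s}\le C$. The first claim follows, and so does $\mathbb EM^4\le Cs^4$.

Applying (27) to $s_f$ gives $\mathbb EM^2\ge(n\sigma^2(f)-C\|f\|^2)/16$. The second claim is trivial unless $\sqrt n\,\sigma(f)$ exceeds a large multiple of $\|f\|$. In that case $\mathbb EM^2\ge cs^2$, and Hölder's inequality gives

$$\mathbb E|M|\ge(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge cs .$$

Since $\mathbb EM=0$, we have $\mathbb E|M-z|\ge\mathbb E|M|/2$. Now use (27). □

**Proposition 3.** *Given $F>0$ with $F\ge\|f\|$, one can compute, from at most $C/\beta$ consecutive values of $f(m(t))$, an estimate and an error bar that satisfy (14) with probability at least $1-\beta^2$.*

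**Proof:** Take $2J$ consecutive batches of $\lceil1/\delta\rceil$ slots, with batch means $A_1,\dots,A_{2J}$. Let $\tilde f$ be their average. Put

$$\nu=\sigma(f)\sqrt\delta+F\delta,\qquad Y_j=F\delta+|A_{2j}-A_{2j-1}|,\qquad \bar Y=\frac1J\sum_{j\le J}Y_j .$$

By Proposition 2, each $\exp(c|A_j-\pi f|/\nu)$ has conditional mean at most $C$. By Markov's inequality, the average of the $|A_j-\pi f|$ is at most $C\nu$, except with probability $e^{-J}$. In that case $|\tilde f-\pi f|\le C\nu$ and $\bar Y\le C\nu$.

Next apply Proposition 2 to a pair of batches, with weights $+1$ on the first and $-1$ on the second. Since also $Y_j\ge F\delta$, the variable $Y_j/\nu$ has conditional mean at least $c$ and conditional second moment at most $C$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and Markov's inequality, give $\bar Y\ge c\nu/2$ except with probability $e^{-c'J}$.

Take $J=\lceil CL\rceil$, and let $\operatorname{err}(f)$ be a large constant multiple of $\bar Y$. □

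## References

1. A. Agarwal, D.P. Foster, D. Hsu, S.M. Kakade, and A. Rakhlin, Stochastic convex optimization with bandit feedback. SIAM Journal on Optimization 23 (2013) 213–240.
2. A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations* (Springer, 1990).
3. R.A. Berry and R.G. Gallager, Communication over fading channels with delay constraints. IEEE Transactions on Information Theory 48 (2002) 1135–1149.
4. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).
5. L. Huang, X. Liu, and X. Hao, The power of online learning in stochastic network optimization. In *Proceedings of ACM SIGMETRICS* (2014).
6. M.J. Neely, Optimal energy and delay tradeoffs for multiuser wireless downlinks. IEEE Transactions on Information Theory 53 (2007) 3095–3113.
7. M.J. Neely, Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs. arXiv:1411.4740.
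8. M.J. Neely, Optimal convergence and adaptation for utility optimal opportunistic scheduling. arXiv:1710.01342.
9. M.J. Neely, A converse result on convergence time for opportunistic wireless scheduling. arXiv:2001.01031.
10. M.J. Neely, E. Modiano, and C. Li, Fairness and optimal stochastic control for heterogeneous networks. In *Proceedings of IEEE INFOCOM* (2005).
11. A. Nemirovski, S. Onn, and U.G. Rothblum, Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research 35 (2010) 52–78.
12. S. Shahsavari, F. Shirani, and E. Erkip, On the fundamental limits of multi-user scheduling under short-term fairness constraints. arXiv:1901.07719.
13. J. Spencer, M. Sudan, and K. Xu, Queuing with future information. Annals of Applied Probability 24 (2014) 2091–2142.
14. A.L. Stolyar, Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm. Queueing Systems 50 (2005) 401–457.
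15. A.L. Stolyar, Greedy primal-dual algorithm for dynamic resource allocation in complex networks. Queueing Systems 54 (2006) 203–220.
16. S. Supittayapornpong and M.J. Neely, Time-average stochastic optimization with non-convex decision set and its convergence. arXiv:1412.4509.
17. X. Wei and M.J. Neely, Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives. arXiv:1806.00709.
18. Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty, Local minimax complexity of stochastic convex optimization. arXiv:1605.07596.
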